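# Robust Reductions from Hidden-Ranking Models to Classification, in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ items have a hidden ranking and hidden types from a fixed finite set. Every $k$ of them, for a fixed $k$, carry a label determined by their types and relative order. For every such model we turn a classifier with error $e$ on $k$-sets into a predictor of consistent labelings with error at most $(2+\varepsilon)e$. The reduction is deterministic and runs in quasi-polynomial time. It rests on an approximation scheme: given arbitrary labels on all $k$-sets, it finds a ranking and types whose number of disagreements is within a factor $1+\varepsilon$ of the minimum, whatever the labeling rule. Special cases include finding a nearest matrix of sign rank two and editing a graph into any hereditary class of bounded lettericity. When labels depend on types alone, the time is polynomial. The approximation theorem fails for two hidden rankings, and for one ranking with ties, unless NP has quasi-polynomial algorithms.

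## 1 Introduction

We consider prediction problems whose answer is governed by a ranking that may be visible only indirectly. An *arrangement* of a set of items orders them and gives each one of $q$ types. A *model* is a rule that labels each set of $k$ items from their types and relative order. Here are some examples.

- **Ranking.** There is one type, and the label of a pair names its first item. For larger $k$, the label might name the first item, the median, or the cyclic order.
- **Threshold graphs.** There are two types, and a pair is an edge when its later item has type 1.
- **One-dimensional voting** [P00]. Voters and bills lie on a line. The type of a bill says whether its supporters are the voters to its left or those to its right.
- **Sign rank two.** The items are the rows and columns of a matrix with nonzero entries $\operatorname{sign}\det(u_i,v_j)$, where $u_i,v_j\in\mathbb R^2$. The direction of a vector is an angle in $[0,\pi)$ together with a sign. Angles give the ranking, and signs give the types.

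A classifier can be trained to label $k$-sets, but its predictions need not come from any arrangement. We want to make them consistent without adding many errors.

Balcan, Beygelzimer, Langford and Sorkin [BBLS06] studied this question for bipartite ranking. They observed that a nearest consistent answer at most doubles the error, but is NP-hard to find. They then showed that sorting by the number of wins is also robust, with a constant later improved to 2 [BBB+08].

We show that the hard optimization can be avoided for *every* model. Our main result, Theorem 2, approximates the nearest consistent labeling within $1+\varepsilon$ in time $\exp((\varepsilon^{-1}\log n)^{O(1)})$, for fixed $k$ and $q$. It needs a prediction on every $k$-set, which is what a classifier supplies.

**Relation to the Feedback Arc Set Problem** For pairwise ranking, the nearest consistent labeling solves the minimum feedback arc set problem in a tournament. That problem is NP-hard [A06] and has a polynomial-time approximation scheme [KMS07]. Karpinski and Schudy [KS11] extended the scheme to *weakly fragile* ranking constraints, which are broken by certain moves of a single item. Their setting has no hidden types, and fragility ensures that moving an item far has a large effect.

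General models have no such property. In a threshold graph, an item may pass half the others without changing a label. The effect of changing its type may be anywhere from zero to $n-1$ labels. These effects depend on the unknown solution.

Our proof does not analyze the labeling rule at all. Cut an arrangement in two. The effect of moving an item across the cut is a polynomial, with nonnegative coefficients, in the subsequence counts of four segments. These counts are monotone, so they pass through only logarithmically many scales. This lets us find a nearly optimal first half from a polylogarithmic number of guessed bits.

**Relation to regret bounds** Our reduction transforms errors, and holds under arbitrary dependencies among the items. Unlike the result of [BBLS06], it does not transform regrets. Section 5 shows that no way of decoding a single such classifier can do so for all models. We also leave open whether polynomial time is possible for every model. Section 4 achieves it when the labels ignore the ranking.

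## 2 Preliminaries

Fix $k\ge2$; constants in $O(\cdot)$ may depend on $k$. Each item comes with a nonempty list of permitted types in $\{1,\dots,q\}$. Lists can distinguish voters from bills, for example. An arrangement is *admissible* if it obeys the lists. We write $x|_S$ for the restriction of $x$ to $S$, and $yz$ for the arrangement $y$ followed by the arrangement $z$.

A *model* $F$ labels every arrangement of a $k$-set. Labels may name items, but renaming the items must not affect whether two arrangements of a set have equal labels.

A *prediction problem* is a distribution $\mathcal D$ over pairs $(V,x)$, where $|V|\ge k$ and $x$ is an admissible arrangement of $V$. The *loss* $l(y,x)$ is the fraction of $k$-sets $S\subseteq V$ with $F(y|_S)\ne F(x|_S)$. The *error* $e(h,\mathcal D)$ of a classifier $h$ is $\Pr[h(S)\neq F(x|_S)]$, for $(V,x)\sim\mathcal D$ and a uniform $k$-set $S\subseteq V$.

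Our recursion needs more general costs. An *instance* on $V$ gives each nonempty $S\subseteq V$ with $|S|\le k$ a nonnegative rational function $c_S$ on all arrangements of $S$. We abbreviate $c_S(x|_S)$ to $c_S(x)$ and put
$$\operatorname{cost}(x)=\sum_S c_S(x).$$
For an integer $\kappa\ge1$, the instance is *$\kappa$-metric* if there are pseudometrics $d_S$ on the arrangements of $S$ with two properties. First, they are *invariant*: every bijection $S\to S'$ carries $d_S$ to $d_{S'}$. Second,
$$|c_S(x)-c_S(y)|\ \le\ d_S(x,y)\ \le\ \kappa\,\big(c_S(x)+c_S(y)\big).\tag{1}$$

A classifier defines a 1-metric instance. For $|S|=k$, take
$$c_S(x)=\mathbf 1\big(F(x|_S)\ne h(S)\big),\qquad d_S(x,y)=\mathbf 1\big(F(x|_S)\ne F(y|_S)\big),\tag{2}$$
and take both to be zero on smaller sets. Larger $\kappa$ allows each disagreement its own weight in $[1,\kappa]$.

A *word* is a sequence of types. It is *short* if its length is at most $k-1$. For a sequence $W$ of typed items, $N_u(W)$ counts the subsequences of $W$ whose types spell $u$. The empty word has count 1.

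**Algorithm 1** Train (labeled examples, learning algorithm $A$)

1. From each example $(V,x)$, draw a uniform $k$-set $S$ and form $\langle S,F(x|_S)\rangle$.
2. Return the classifier $h$ that $A$ learns from these pairs.

**Algorithm 2** Decode (unlabeled set $V$, classifier $h$, accuracy $\varepsilon$)

1. Evaluate $h$ on all $k$-sets of $V$ and form the instance (2).
2. Return the arrangement given by Theorem 2.

## 3 Decoding by Repeated Halving: Error Transform

**Theorem 1.** *For every fixed model, all distributions $\mathcal D$, all classifiers $h$ and all $\varepsilon\in(0,1]$,*
$$\mathbf E_{(V,x)\sim\mathcal D}\ l\big(\mathrm{Decode}(V,h,\varepsilon),x\big)\le(2+\varepsilon)\,e(h,\mathcal D).$$
*On $n$ items, Decode is deterministic and takes time $\exp((\varepsilon^{-1}\log n)^{O(1)})$, counting a call to $h$ as one step.*

*Proof.* Fix $(V,x)$ and let $y$ be the output. Wherever $x$ and $y$ give different labels, one of them disagrees with $h$. By Theorem 2 below,
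$$\tbinom nk\, l(y,x)\le\operatorname{cost}(x)+\operatorname{cost}(y)\le(2+\varepsilon)\operatorname{cost}(x).$$
Divide by $\binom nk$ and take expectations. ∎

**Theorem 2.** *Fix $k$. Given $\varepsilon\in(0,1]$, $\kappa$, and a $\kappa$-metric instance with $q$ types and bit length $b\ge n$, a deterministic algorithm finds an admissible arrangement of cost at most $1+\varepsilon$ times the minimum. Its running time is*
$$\exp\big((\kappa q\,\varepsilon^{-1}\log b)^{O(1)}\big).$$

The main step is to identify the first half of a good arrangement.

**Lemma 1.** *Given a $\kappa$-metric instance on $n\ge2$ items and $\xi\in(0,1]$, one can compute a list of $\lfloor n/2\rfloor$-sets in time $\exp((\kappa q\,\xi^{-1}\log b)^{O(1)})$ with the following property. For every admissible $x$, some listed set is an initial segment of an admissible $x'$ with $\operatorname{cost}(x')\le(1+\xi)\operatorname{cost}(x)$.*

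We first deduce the theorem. Both proofs use a standard sampling bound, Lemma 2, which appears at the end of the section.

*Proof of Theorem 2.* A set that meets both halves contributes to both recursive problems. A direct induction could therefore double the approximation error at each level. To prevent this, we charge a set once for each of its members, using
$$\operatorname{cost}_\lambda(x)=\sum_S\lambda^{|S|}c_S(x).$$
These costs again form a $\kappa$-metric instance.

Let $\xi\le1/5$ and $\lambda_i=(1+4\xi)^i$. We construct a procedure $\mathrm{Solve}_i$ for instances with at most $2^i$ items. Its output is admissible and satisfies
$$\operatorname{cost}(\text{output})\le\operatorname{cost}_{\lambda_i}(x)\quad\text{for all admissible }x.\tag{3}$$
A single item is handled by trying its permitted types. Otherwise put $\lambda=\lambda_{i-1}$ and apply Lemma 1 to $\operatorname{cost}_\lambda$.

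For a listed set $L$, let $R=V\setminus L$. A *sketch* of $R$ gives each short word $u$ an integer $m_u\in[0,n^k]$. If $m_u>0$, it also gives $s$ subsets $T_{u,1},\dots,T_{u,s}$ of $R$, each arranged to spell $u$. Here $s=O(\kappa^2\xi^{-2}\log(nq/\xi))$. For every $L$ and every sketch, do the following.

1. Compute an arrangement $y$ of $L$ by applying $\mathrm{Solve}_{i-1}$ to the costs
$$\hat c_S(y)=\sum_{|u|\le k-|S|}\frac{m_u\lambda^{|u|}}s\sum_{t=1}^s c_{S\cup T_{u,t}}(y\,T_{u,t}).$$
2. Holding $y$ fixed, compute an arrangement $z$ of $R$ by applying $\mathrm{Solve}_{i-1}$ to
$$c'_T(z)=\sum_{S\subseteq L,\ |S|\le k-|T|}c_{S\cup T}(yz).$$

The sums include the empty word and the empty set $S$. Return the cheapest $yz$ found.

Both subinstances are $\kappa$-metric, with pseudometrics given by the same nonnegative combinations of the original ones. For invariance, extend a bijection within one half by the identity on the other.

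To prove (3), fix $x$. Lemma 1 gives a listed $L$ and an admissible arrangement $y^*z^*$, with $y^*$ on $L$, such that $\operatorname{cost}_\lambda(y^*z^*)\le(1+\xi)\operatorname{cost}_\lambda(x)$. Below, $S$ ranges over nonempty subsets of $L$ of size at most $k$. Define
$$E_S(y)=\sum_{T\subseteq R,\ |T|\le k-|S|}\lambda^{|T|}c_{S\cup T}(yz^*),\qquad E_0=\sum_{T\subseteq R,\ 1\le|T|\le k}\lambda^{|T|}c_T(z^*).$$
Then $\operatorname{cost}_\lambda(y^*z^*)=E_0+\sum_S\lambda^{|S|}E_S(y^*)$.

Consider a random sketch with $m_u=N_u(z^*)$, whose sets are uniform occurrences of $u$ in $z^*$. With positive probability, it satisfies both
$$\big|\hat c_S(y)-\hat c_S(y^*)-E_S(y)+E_S(y^*)\big|\le\xi\big(E_S(y)+E_S(y^*)\big)\quad\text{for all }S,y,\tag{4}$$
$$\sum_S(\lambda^{|S|}-1)\hat c_S(y^*)\le(1+\xi)\sum_S(\lambda^{|S|}-1)E_S(y^*).\tag{5}$$
Indeed, the estimates are unbiased, so (5) has probability at least $\xi/2$ by Markov's inequality. For (4), invariance shows that $d_{S\cup T}(yz^*,y^*z^*)$ depends on $T$ only through its word. Apply Lemma 2 with one atom per word and accuracy $\xi/\kappa$, and then use (1). There are at most $k(nq)^k$ pairs $(S,y|_S)$, so our choice of $s$ makes the failure probability smaller than $\xi/2$.

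Take such a sketch, and let $y,z$ be the resulting outputs. By induction,
$$\sum_S\big(\hat c_S(y)-\hat c_S(y^*)\big)\le\sum_S(\lambda^{|S|}-1)\hat c_S(y^*).$$
Together with (4) and (5), this gives
$$(1-\xi)\sum_SE_S(y)\le(1+\xi)\sum_S\lambda^{|S|}E_S(y^*).$$
Induction for the second call, comparing $z$ with $z^*$, gives $\operatorname{cost}(yz)\le E_0+\sum_SE_S(y)$. Hence
$$\operatorname{cost}(yz)\le\frac{(1+\xi)^2}{1-\xi}\operatorname{cost}_\lambda(x)\le(1+4\xi)\operatorname{cost}_\lambda(x)\le\operatorname{cost}_{\lambda_i}(x).$$
This proves (3).

Finally, take $i=\lceil\log_2n\rceil$ and $\xi=1/\lceil8ki/\varepsilon\rceil$, so that $\lambda_i^k\le e^{\varepsilon/2}\le1+\varepsilon$. Over a common denominator, each level lengthens the numbers by only $(\kappa q\varepsilon^{-1}\log n)^{O(1)}$ bits. Each call makes $\exp((\kappa q\varepsilon^{-1}\log b)^{O(1)})$ recursive calls, and the depth is $i$. The time bound follows. ∎

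*Proof of Lemma 1.* We describe a procedure that reads a short *advice* string and commits each item to the left or the right. The list consists of the left sets of size $\lfloor n/2\rfloor$ obtained from all advice strings. It suffices to show that good advice exists for each $x$.

Scale the costs to integers. The advice begins with the least power of two $Z\ge\max(1,\operatorname{cost}(x))$, specified by its exponent. Set
$$\nu=\lceil\log_2n\rceil,\qquad \eta=\frac1{\lceil624\kappa k^2\nu/\xi\rceil},\qquad H=4kq^k(1+k\nu),\qquad J=\frac{12H}{\eta^2},\qquad\gamma=\frac{6kZ}J.$$

The procedure works in stages. While at least $J$ items are uncommitted, it divides them by index into $J$ nearly equal groups and commits one group. Each stage commits at least a $1/(2J)$ fraction of the remaining items, so there are at most $2J\nu$ stages. When fewer than $J$ items remain, the advice states their sides.

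The analysis maintains an admissible *witness* arrangement, initially $x$. Its first $\lfloor n/2\rfloor$ items form its left side, and the others form its right side. Every committed item lies on its assigned side. We will show that a stage raises the cost of the witness by at most
$$26k\kappa\eta\gamma.\tag{6}$$
The total increase is then at most $312\kappa k^2\nu\eta Z\le\xi Z/2$. In particular, we may assume inductively that the witness has cost at most $2Z$.

This bound proves the approximation guarantee. If $\operatorname{cost}(x)\ge1$, then $Z\le2\operatorname{cost}(x)$. If $\operatorname{cost}(x)=0$, the final cost is an integer of size at most $1/2$. It remains to describe one stage.

**Choosing a group.** For an item $a$ of type $j$ on a side $W$ of the witness, let
$$\rho(a)=\sum_{|v|\le k-2}\left(\frac{N_v(W_{<a})}{N_{vj}(W_{\le a})}+\frac{N_v(W_{>a})}{N_{jv}(W_{\ge a})}\right).$$
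Subscripts denote prefixes and suffixes of $W$, and $0/0=0$.

Each numerator is the increase in its denominator caused by including $a$. For an integer sequence rising from 0 to at most $n^k$, these relative increases sum to at most $1+k\ln n$. Summing over words, directions and sides gives $\sum_a\rho(a)\le H$.

Also $\sum_a\sum_{S\ni a}c_S\le2kZ$, with costs evaluated at the witness. Each of the following inequalities therefore fails for fewer than $J/3$ groups $G$:
$$\sum_{a\in G}\rho(a)\le\eta^2/4,\qquad\sum_{a\in G}\sum_{S\ni a}c_S\le\gamma.\tag{7}$$
The advice names a group satisfying both.

**Placements.** Delete $G$ from the witness, keeping the division into sides. Call the result the *background* $B$. A *placement* consists of a side of $B$, a gap in that side (possibly at either end), and a type. Each $a\in G$ has a current placement $p_a$.

Write $T+a@p$ for the arrangement of $T\subseteq B$ with $a$ inserted at $p$. Summing over $T\subseteq B$ with $|T|\le k-1$, define
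$$C_a(p)=\sum_Tc_{T+a}(T+a@p),\qquad D(p,r)=\sum_Td_{T+a}(T+a@p,\ T+a@r).$$
By invariance, $D$ is a pseudometric that does not depend on $a$. By (1) and (7),
$$|C_a(p)-C_a(r)|\le D(p,r)\le\kappa\big(C_a(p)+C_a(r)\big),\qquad\sum_{a\in G}C_a(p_a)\le\gamma.\tag{8}$$

Suppose $p$ and $r$ lie on opposite sides. They divide the two sides into four segments $W_1,\dots,W_4$, each a prefix or suffix of a side. By invariance, the contribution of $T$ to $D(p,r)$ depends only on the two placement types and the words that $T$ spells in these segments. Thus
$$D(p,r)=\sum_{|u_1|+\dots+|u_4|\le k-1}\delta(u_1,u_2,u_3,u_4)\prod_{i=1}^4N_{u_i}(W_i).\tag{9}$$
The coefficients $\delta\ge0$ depend on the types of the left and right placements, but not on the background.

For a placement $p$ of type $j$ in a side $W$ of $B$, define its *leverage*
$$\omega(p)=\sum_{|v|\le k-2}\left(\frac{N_v(W_{<p})}{N_{vj}(W_{<p})}+\frac{N_v(W_{>p})}{N_{jv}(W_{>p})}\right).$$
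A positive number divided by zero is $\infty$. The next two claims show that $G$ starts with little leverage, and that items with little leverage hardly interact.

*Claim 1.* $\sum_{a\in G}\omega(p_a)\le\eta^2/2$.

*Proof.* Let $P$ be a prefix of a side of the witness, and let $u=vjv'$ be short. Consider an item $a\in P$ of type $j$. The number of occurrences of $u$ that use $a$ as the displayed letter is
$$N_v(P_{<a})N_{v'}(P_{>a})\le\rho(a)N_{vj}(P_{\le a})N_{v'}(P_{>a})\le\rho(a)N_u(P).$$
So deleting $G$ destroys at most a fraction $k\eta^2/4\le1/2$ of the occurrences of $u$ in $P$. The same holds for suffixes.

Deleting $G$ turns the expression for $\rho(a)$ into that for $\omega(p_a)$. No numerator grows, and no denominator falls below half its value. Hence $\omega(p_a)\le2\rho(a)$, and (7) applies. ∎

*Claim 2.* Insert the items of $G-a$ into $B$ at placements of total leverage at most $3\eta$. Moving $a$ from $p$ to a placement $r$ on the other side changes the total cost of the sets containing two or more items of $G$ by at most $6k\eta D(p,r)$. This holds however items sharing a gap are ordered.

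*Proof.* We first show that every prefix $P$ of an enlarged side and every short word $u$ satisfy
$$N_u(P)\le(1+3\eta)^{|u|}N_u(P\cap B).\tag{10}$$
This is clear for the empty word. For $u=vj$, induction gives
$$N_{vj}(P)\le(1+3\eta)^{|v|}\sum_{a'\in P\text{ of type }j}N_v(P_{<a'}\cap B).$$
The terms with $a'\in B$ sum to $N_{vj}(P\cap B)$. An item inserted at $p'$ contributes at most $\omega(p')N_{vj}(P\cap B)$. This proves (10), and suffixes are symmetric.

Now apply (9) to the enlarged background. By (10), its value is at most $(1+3\eta)^{k-1}D(p,r)$. The sets $T\subseteq B$ contribute exactly $D(p,r)$. The remaining sets therefore contribute at most $6k\eta D(p,r)$, and (1) finishes the proof. ∎

**Targets.** To each gap $p$ of a side $W$ of $B$, attach the numbers
$$\lfloor\log_{1+\eta}N_u(W_{<p})\rfloor,\qquad\lfloor\log_{1+\eta}N_u(W_{>p})\rfloor$$
for all short words $u$, with $\log0=-\infty$. Gaps of the same side are *equivalent* if all these numbers agree. Each number is monotone along the side, so there are $K=O(q^k\eta^{-1}\log n)$ classes in all.

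Choose one representative gap from each class. A *target* is a placement in a representative gap. Let $g_a$ be the target with the same class and type as $p_a$. Then $\omega(g_a)\le(1+\eta)^2\omega(p_a)$, so Claim 1 gives
$$\sum_{a\in G}\omega(g_a)\le\eta^2.\tag{11}$$

*Claim 3.* If $r$ is on the side opposite to $p_a$, then $D(p_a,g_a)\le3\eta D(p_a,r)$.

*Proof.* Let $p$ be the left one of $p_a,g_a$, and $p'$ the right one. Only sets $T$ with a member between them contribute to $D(p,p')$.

In formula (9) for $D(p,r)$, excluding these sets replaces the segment $W_{>p}$ by $W_{>p'}$. This reduces each count by a factor of at most $1+\eta$. So these sets contribute at most $\eta D(p,r)$ to $D(p,r)$. Likewise, using prefixes, they contribute at most $\eta D(p',r)$ to $D(p',r)$. The triangle inequality for each $T$ now gives
$$D(p_a,g_a)\le\eta\big(D(p_a,r)+D(g_a,r)\big)\le2\eta D(p_a,r)+\eta D(p_a,g_a).$$
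Rearranging proves the claim. ∎

**The advice.** The *record* of a set $T\subseteq B$ with $|T|\le k-1$ lists, for each member in order, its type and the number of representative gaps to its left. There are at most $k(q(K+1))^{k-1}$ records. The record and the ordered members of $T$ determine $T+a@g$ for every target $g$. The record alone determines the contribution of $T$ to $D(g,r)$ for targets $g,r$.

Apply Lemma 2 with one atom per record and $O(\eta^{-2}\log(nqK))$ samples per atom. By a union bound, some sample gives estimates $\hat C_a$ such that
$$\big|\hat C_a(r)-\hat C_a(g)-C_a(r)+C_a(g)\big|\le\eta D(g,r)\tag{12}$$
for all $a\in G$ and all targets $g,r$.

The advice for the stage supplies:

- the sampled sets, with their orders, records and weights;
- the side of each representative gap, and the counts that determine the leverages of its targets;
- the number $m$ of items of $G$ currently on the left.

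This takes $(q\eta^{-1}\log n)^{O(1)}$ bits. Over all stages, the advice is short enough for the stated time bound.

**The commitment.** The procedure gives each $a\in G$ a target $r_a$ of permitted type and finite leverage. It puts exactly $m$ items on the left and, subject to this, minimizes
$$\sum_{a\in G}\Big(\hat C_a(r_a)+\frac\gamma\eta\,\omega(r_a)\Big).\tag{13}$$
To do so, it finds each item's best target on each side and sorts by the difference. The choice $r_a=g_a$ is feasible, so a solution exists. Each item is committed to the side of its target.

Let $M$ be the set of items for which $r_a$ and $p_a$ are on different sides. In the witness, move each $a\in M$ to $r_a$ and leave every other item where it is. Equally many items cross in the two directions, so the sizes of the sides are preserved. Put
$$\Phi=\sum_{a\in M}\big(C_a(r_a)-C_a(p_a)\big),\qquad\Delta=\sum_{a\in M}D(p_a,r_a).$$

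For $a\in M$, Claim 3, (8) and (12) give
$$C_a(r_a)-C_a(p_a)\le\hat C_a(r_a)-\hat C_a(g_a)+5\eta D(p_a,r_a).$$
Replacing $r_a$ by $g_a$ for all $a\in M$ is feasible in (13). Optimality and (11) therefore imply
$$\Phi+\frac\gamma\eta\sum_{a\in M}\omega(r_a)\le5\eta\Delta+\eta\gamma.\tag{14}$$

By (8), $\Delta\le\kappa(2\gamma+\Phi)$. Combining this with (14) and $\kappa\eta\le1/624$ gives $\Delta\le3\kappa\gamma$. The right side of (14) is thus at most $16\kappa\eta\gamma\le\gamma$. Since $\Phi\ge-\gamma$, we obtain
$$\Phi\le16\kappa\eta\gamma,\qquad\sum_{a\in M}\omega(r_a)\le2\eta.$$

Make the moves one at a time. By Claim 1, the total leverage of $G$ never exceeds $2\eta+\eta^2/2\le3\eta$, so Claim 2 applies to every move. The sets with exactly one member of $G$ change in total cost by $\Phi$, and those with none do not change. The cost of the witness therefore rises by at most
$$\Phi+6k\eta\Delta\le(16+18k)\kappa\eta\gamma\le26k\kappa\eta\gamma.$$
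This is (6), and the lemma is proved. ∎

A graph has *lettericity* at most $q$ [P02] if its vertices have an arrangement with $q$ types and there is a set $\Pi$ of two-letter words such that the edges are exactly the pairs spelling a word of $\Pi$. A graph class is *hereditary* if it is closed under deleting vertices.

**Corollary 1.** *Fix a hereditary class $\mathcal C$ of bounded lettericity and $\varepsilon\in(0,1]$. In quasi-polynomial time, one can turn an $n$-vertex graph into a member of $\mathcal C$ using at most $1+\varepsilon$ times the minimum number of edge insertions and deletions, provided $\mathcal C$ has an $n$-vertex member.*

*Proof.* Try each of the finitely many sets $\Pi$. The words whose graphs belong to $\mathcal C$ are closed under taking subsequences. By Higman's lemma [Hi52], any such language is defined by finitely many forbidden subsequences. Let $k\ge2$ bound their lengths.

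Start with the costs (2) on pairs. Add $n^2$ to $c_S$ when $S$ spells a forbidden word, and add $n^2$ to $d_S$ when exactly one of its two arguments does. The instance is 1-metric. For the $\Pi$ of an optimal solution, Theorem 2 returns an arrangement of cost at most $2\binom n2<n^2$. Its graph therefore lies in $\mathcal C$. Return the cheapest arrangement over all $\Pi$. ∎

**Auxiliary Lemma** The following is the sampling bound used above.

**Lemma 2.** *Partition a finite set $\Omega$ into $t$ nonempty atoms. From each atom $A$, draw $s$ independent uniform samples and give each the weight $|A|/s$. Suppose $|f|\le\beta_A$ on each atom $A$. Then the weighted sample sum of $f$ is unbiased for $\sum_\Omega f$. Its error exceeds $\eta\sum_A|A|\beta_A$ with probability at most $2te^{-s\eta^2/2}$.*

*Proof.* The sample mean in $A$ is unbiased. By Hoeffding's inequality [Ho63], its error exceeds $\eta\beta_A$ with probability at most $2e^{-s\eta^2/2}$. Take a union bound over atoms. ∎

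## 4 Types without a Ranking: Polynomial Time

When order is irrelevant, a constant number of stages suffices, each with a sample of constant size.

**Theorem 3.** *Fix $k$. For 1-metric instances in which $c_S$ and $d_S$ depend only on types, the guarantee of Theorem 2 can be met deterministically in time $b^{O(1)}n^{(q/\varepsilon)^{O(1)}}$.*

*Proof.* We again try all advice and keep the best result. Start with an optimal witness, having $n_j$ items of type $j$. Let $J\ge16k$ be a power of two.

Call $j$ *small* if $n_j\le qJ^2$, and *large* otherwise. The advice identifies the items of small types and their types, which never change. Divide the other items into $J$ groups using a polynomial-size family of pairwise independent uniform hash functions.

By Chebyshev's inequality, a given group has more than $2n_j/J$ items of a large type $j$ with probability at most $J/n_j<1/(qJ)$. Some hash function avoids all these events, and the advice names it. Each stage will commit one group and preserve its type counts.

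When $m$ groups remain, one of them, $G$, satisfies
$$\Gamma:=\sum_{a\in G}C_a(p_a)\le\frac km\operatorname{cost}(\text{witness}).$$
Here $B$, $C_a$ and $D$ are defined as before, with a placement now being just a type. Let the atoms be the families of sets $T\subseteq B$, $|T|\le k-1$, with a common multiset of types. Draw $s=qJ^2$ samples per atom. Let $e_a(r)$ be the error in the resulting estimate of $C_a(r)-C_a(p_a)$.

On an atom $A$, each set contributes the same amount $d_A$ to $D(p_a,r)$. Write $c_T(r)=c_{T+a}(T+a@r)$. By (1),
$$f(T):=d_A-c_T(r)+c_T(p_a)\quad\text{satisfies}\quad0\le f(T)\le2\min\{d_A,c_T(p_a)\}.$$
Consequently
$$\mathbf E\,e_a(r)^2\le\sum_A\frac{|A|}s\sum_{T\in A}f(T)^2\le\frac4sD(p_a,r)C_a(p_a).$$
If $D(p_a,r)=0$, the error is zero. Otherwise use $|e|\le D/J+Je^2/(4D)$. The last terms, summed over all $a$ and $r$, have expectation at most $\Gamma/J$. Hence some sample satisfies
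$$\sum_{a\in G}|e_a(r_a)|\le(\Delta+\Gamma)/J,\qquad\text{where }\Delta=\sum_{a\in G}D(p_a,r_a),$$
simultaneously for every choice of types $(r_a)$.

The advice gives $G$, its type counts, and this sample with its types and weights. By minimum-cost matching, the procedure finds permitted types $r_a$ with those counts that minimize $\sum_a\hat C_a(r_a)$. The witness adopts them.

Put $\Phi=\sum_{a\in G}(C_a(r_a)-C_a(p_a))$. Optimality gives $\Phi\le(\Delta+\Gamma)/J$, and (1) gives $\Delta\le2\Gamma+\Phi$. Thus $\Delta\le3\Gamma$ and $\Phi\le4\Gamma/J$.

Change the types one at a time. Throughout, $G$ has no items of small types and at most $4n_j/J$ of each large type $j$. Meanwhile $B$ has at least $n_j/2+k$ items of type $j$. Including $G$ therefore multiplies the number of sets $T$ with any given multiset of types by at most $(1+8/J)^k\le1+16k/J$. As in Claim 2, the sets with several members of $G$ add at most $16k\Delta/J$ to the cost.

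A stage thus adds at most $50k\Gamma/J$, and multiplies the cost by at most $1+50k^2/(Jm)$. The product over $m=1,\dots,J$ is at most $\exp(50k^2(1+\ln J)/J)$. This is at most $1+\varepsilon$ for some $J=O(\varepsilon^{-2})$. The advice has $(q/\varepsilon)^{O(1)}\log n$ bits in all. ∎

For example, Theorem 3 gives a polynomial-time approximation scheme for the nearest binary tensor of fixed order $k$ and rank at most a fixed $r$, in Hamming distance. Rank may be taken over the Boolean semiring or over $\mathbb F_2$. The items are the indices, and a type consists of a mode and a vector in $\{0,1\}^r$.

## 5 Lower Bounds

The first example follows the three-cycle argument of Ailon and Mohri [AM08]. It shows that no deterministic decoder achieves a constant below 2 for all models.

*Example.* Take pairwise ranking on three items, and let $h$ predict a cycle. Each of the three rotations of the cycle disagrees with $h$ on one pair. Any ranking differs from some rotation on at least two pairs. Taking that rotation as the truth gives a ratio of at least 2.

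The same cycle rules out a regret transform. Draw the truth from the rotations with probabilities $0.4$, $0.3$ and $0.3$. Whichever rotation is favored, $h$ is the optimal classifier and has zero regret. The unique optimal ranking, however, is the favored rotation. A decoder that sees only $h$ has positive regret on one of these three distributions, even if it is randomized.

The hidden structure in Theorem 2 also cannot be enlarged in either of two natural ways.

**Theorem 4.** *Replace the ranking in an arrangement by a ranking with ties, or by a pair of rankings. In either case, there is an $\varepsilon>0$ for which 1-metric instances with $q=1$ and $k=3$ have no quasi-polynomial $(1+\varepsilon)$-approximation, unless every problem in NP has a quasi-polynomial algorithm.*

*Proof.* It is NP-hard to approximate, within some factor $1+\varepsilon\le2$, the fewest edge changes that turn a graph into a disjoint union of cliques [CGW05]. With ties, label a pair by whether it is tied. The costs (2) then express exactly this problem.

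With two rankings, call a pair an edge when the rankings disagree on it. Every disjoint union of cliques arises in this way: list the cliques consecutively, and reverse each in the second ranking. Use the costs (2) on pairs, and charge $n^2$ for every triple with exactly two edges. As in Corollary 1, the instance is 1-metric and a $(1+\varepsilon)$-approximation pays no such charge. Its graph is therefore a disjoint union of cliques. ∎

## 6 Relation to Other Related Work

Learning local preferences and then making them consistent goes back at least to Cohen, Schapire and Singer [CSS99]. For ordinary ranking, Ailon and Mohri [AM08] gave a fast randomized reduction by QuickSort. Their algorithm, and the schemes of [KMS07, KS11], are much faster than ours where they apply. Weak fragility also permits some constraints that do not satisfy (1), so Theorem 2 does not contain the result of [KS11]. Its contribution is to cover every labeling rule, with hidden types.

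Among the special cases, threshold editing is NP-hard [DDLS15], and Poole [P00] gave an iterative method for minimizing voting errors. We know of no earlier published approximation scheme for either problem, or for sign rank two.

Several cases of Theorem 3 with $k=2$ are known. They include correlation clustering with a fixed number of clusters [GG06], the Gale–Berlekamp game [KS09], and binary low-rank matrix approximation [BBB+19, FGL+20].

The proofs borrow several ideas. Guessing a solution on a sample comes from approximation schemes for dense problems [AKK99]. Revising a witness one group at a time appears in [GGR98]. Sampling each type separately is used in [BBB+19, FGL+20], and Ailon [A12] samples at geometric scales in a ranking. The ingredients added here are the use of (9) to treat all rules at once, the leverage penalty in (13), and the weighted recursion (3).

## References

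[A06] N. Alon. Ranking tournaments. *SIAM J. Discrete Math.* 20, 2006.

[A12] N. Ailon. An active learning algorithm for ranking from pairwise preferences with an almost optimal query complexity. *JMLR* 13, 2012.

[AKK99] S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS* 58, 1999.

[AM08] N. Ailon, M. Mohri. An efficient reduction of ranking to classification. *COLT*, 2008.

[BBB+08] M.-F. Balcan, N. Bansal, A. Beygelzimer, D. Coppersmith, J. Langford, G. Sorkin. Robust reductions from ranking to classification. *Machine Learning* 72, 2008.

[BBB+19] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, D. Woodruff. A PTAS for $\ell_p$-low rank approximation. *SODA*, 2019.

[BBLS06] M.-F. Balcan, A. Beygelzimer, J. Langford, G. Sorkin. Robust reductions from ranking to classification. IBM Research Report RC24129, 2006.

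[CGW05] M. Charikar, V. Guruswami, A. Wirth. Clustering with qualitative information. *JCSS* 71, 2005.

[CSS99] W. Cohen, R. Schapire, Y. Singer. Learning to order things. *JAIR* 10, 1999.

[DDLS15] P. Drange, M. Dregi, D. Lokshtanov, B. Sullivan. On the threshold of intractability. *ESA*, 2015.

[FGL+20] F. Fomin, P. Golovach, D. Lokshtanov, F. Panolan, S. Saurabh. Approximation schemes for low-rank binary matrix approximation problems. *ACM Trans. Algorithms* 16, 2020.

[GG06] I. Giotis, V. Guruswami. Correlation clustering with a fixed number of clusters. *Theory of Computing* 2, 2006.

[GGR98] O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *JACM* 45, 1998.

[Hi52] G. Higman. Ordering by divisibility in abstract algebras. *Proc. London Math. Soc.* (3) 2, 1952.

[Ho63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

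[KMS07] C. Kenyon-Mathieu, W. Schudy. How to rank with few errors. *STOC*, 2007.

[KS09] M. Karpinski, W. Schudy. Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. *STOC*, 2009.

[KS11] M. Karpinski, W. Schudy. Approximation schemes for the betweenness problem in tournaments and related ranking problems. *APPROX*, 2011.

[P00] K. Poole. Nonparametric unfolding of binary choice data. *Political Analysis* 8, 2000.

[P02] M. Petkovšek. Letter graphs and well-quasi-order by induced subgraphs. *Discrete Math.* 244, 2002.
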